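\documentclass[oneside]{amsart}
\usepackage{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\kFWER}{k\text{-}\mathrm{FWER}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\that}{\hat{t}_{\theta}}

\title{A short proof of asymptotic $k$-family-wise error rate control for AdaFilter-AdaBon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$k$-FWER, multiple testing, partial conjunction, filtering, conditional validity.}
\subjclass[2020]{62F03}

\begin{document}

\begin{abstract}
The AdaFilter-AdaBon procedure of \citet{Tran2025} tests many partial conjunction hypotheses by combining a filter with an estimate of the null proportion among the features that pass it. Its main guarantee is asymptotic control of the $k$-family-wise error rate ($k$-FWER) when $k$ is proportional to the number of hypotheses. The known proof needs three lemmas on uniform limits and a separate analysis of the random threshold. In this paper, we replace these by a two-line deterministic inequality and one comparison on a grid. The new proof uses fewer assumptions and shows that the $k$-FWER tends to zero. We also treat ties at the threshold, where the printed form of the original theorem needs a small correction.
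\end{abstract}

\maketitle

\section{Introduction}

Partial conjunction (PC) testing \citep{Benjamini2008} asks whether a signal is present in at least $u$ of $n$ studies. When the question is asked for a large number $m$ of features, ordinary multiplicity corrections leave little power. The \textbf{AdaFilter-Bon} procedure of \citet{Wang2022} recovers power by correcting only for the features that pass a filter. \citet{Tran2025} added a null proportion estimate in the style of \citet{Storey2002}, obtaining \textbf{AdaFilter-AdaBon}. The main theorem of that paper, Theorem 3.3, states that under weak dependence the $k$-family-wise error rate ($k$-FWER) of this procedure is asymptotically at most the target level $\alpha$ when $k$ is a fixed fraction of $m$.

In this paper, we give a simpler proof of that theorem. We show that on every data set the number of false discoveries is at most $k\alpha$ plus a constant multiple of a single error term. The error term involves neither the procedure nor the false PC nulls, and monotonicity shows that it is $o(m)$. For $\alpha<1$, the number of false discoveries is therefore eventually smaller than $k$.

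The only earlier proof that we know is the one in \citet[Appendices B.3 and B.4]{Tran2025}, which adapts the method of \citet{Storey2004}. From Tran's Lemma B.1 we keep the idea of using the conditional validity property of \citet{Wang2022} at two thresholds, but we apply it to finite counts instead of their limits. Covering a data-dependent threshold by a bound that holds at all thresholds is a familiar device \citep{Storey2004, Genovese2004}. Our grid comparison is a one-sided form of the bracketing step in the textbook proof of the Glivenko--Cantelli theorem. In related work, \citet{Tran2026} proves finite-sample FWER control for \v{S}id\'ak versions of AdaFilter under independence, and \citet[Theorem 6.2]{Datta2025} obtain a vanishing $k$-FWER with growing $k$ for a different procedure in a Gaussian model.

Section~\ref{sec:problem} recalls the procedure and the original theorem. Section~\ref{sec:main} states our results, and Section~\ref{sec:discussion} compares the two proofs and gives a finite-sample extension. The complete proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

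\section{Problem formulation}\label{sec:problem}

\subsection{Problem statement}
There are $n\geq 2$ independent studies of the same $m$ features. Study $j$ supplies a $p$-value $P_{ij}$ for a null hypothesis $H_{ij}$ about feature $i$. It is \textit{valid}, meaning that $\Pr(P_{ij}\leq t)\leq t$ for all $t\in[0,1]$ when $H_{ij}$ is true. Fix $u\in\{2,\dots,n\}$. The PC null $H_i^{u/n}$ asserts that at most $u-1$ of $H_{i1},\dots,H_{in}$ are false. Write $\Hn$ for the set of $i$ such that $H_i^{u/n}$ is true, and put $m_0=|\Hn|$. For a rejection set $\Rej\subseteq\{1,\dots,m\}$ and $k\in\mathbb{N}$,
\[
  \kFWER(\Rej)\equiv\Pr\bigl(|\Rej\cap\Hn|\geq k\bigr).
\]
We fix a target $\alpha\in[0,1)$, since control at level $1$ is trivial.

\subsection{A $k$-FWER procedure for replicability analysis}\label{sec:procedure}
Let $P_{i(1)}\leq\dots\leq P_{i(n)}$ be the ordered $p$-values of feature $i$. Its PC $p$-value and filtering $p$-value are
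\[
  S_i\equiv(n-u+1)P_{i(u)} \quad\text{and}\quad F_i\equiv(n-u+1)P_{i(u-1)}.
\]

\begin{definition}[AdaFilter-AdaBon]\label{def:proc}
Fix $\theta\in(0,1)$, and set
\[
  N(t)\equiv\sum_{i=1}^m I\{F_i<t\}\,I\{S_i\geq\theta t\},
  \qquad
  \mathcal{T}\equiv\left\{t\in[0,1]:\frac{tN(t)}{1-\theta t}\leq k\alpha\right\}.
\]
The threshold is $\that\equiv\sup\mathcal{T}$ and the rejection set is $\Rej\equiv\{i:S_i<\that\}$.
\end{definition}

This is Definition 3 of \citet{Tran2025}. Note that $0\in\mathcal{T}$. We analyse the procedure through the null counts
\[
  V(t)\equiv\sum_{i\in\Hn}I\{S_i<t\}
  \quad\text{and}\quad
  U(t)\equiv\sum_{i\in\Hn}I\{F_i<t\}.
\]
Both are non-decreasing, left-continuous and zero at $t=0$. The number of false discoveries is $V(\that)$.

Theorem 3.3 of \citet{Tran2025} concludes that $\limsup_{m\to\infty}\kFWER\leq\alpha$ under the following hypotheses, of which the first three form Assumption 1 of that paper.
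\begin{itemize}
  \item[(T1)] $m_0/m\to\pi_0\in(0,1)$. For each $t\in(0,1]$, almost surely $V(t)/m_0\to\tilde S_0(t)$ and $U(t)/m_0\to\tilde F_0(t)$, where $\tilde S_0$ and $\tilde F_0$ are continuous.
  \item[(T2)] The corresponding proportions among the false PC nulls converge in the same sense to continuous functions $\tilde S_1$ and $\tilde F_1$.
  \item[(T3)] $0<\tilde S_0(t')\leq t'\tilde F_0(t'')$ whenever $0<t'\leq t''\leq1$.
  \item[(T4)] $k=\omega m$ for a constant $\omega\in(0,1)$.
  \item[(T5)] For some $t\in(0,1]$, almost surely $\lim_{m\to\infty}tN(t)/\{m(1-\theta t)\}<\omega\alpha$.
\end{itemize}

\subsection{Preview of contribution}
Hypothesis (T3) is a limiting form of \textit{conditional validity} \citep[Lemma 4.1]{Wang2022}: if $i\in\Hn$ and $P_{i1},\dots,P_{in}$ are valid and independent, then
\begin{equation}\label{eq:cv}
  \Pr(S_i<t)\leq t\Pr(F_i<t)\quad\text{for all } t\in[0,1].
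\end{equation}
The sample version $V(t)\leq tU(t)$ can fail. We measure its largest failure by
\begin{equation}\label{eq:D}
  D\equiv\sup_{t\in[0,1]}\{V(t)-tU(t)\}\geq0.
\end{equation}
Our proof has two steps. The first shows that $D$ bounds the excess of $V(\that)$ over $k\alpha$, up to a constant factor. The second shows that $D=o(m)$. The estimator and the random threshold are thus eliminated before $m$ is sent to infinity.

\section{AdaFilter-AdaBon}\label{sec:main}

\subsection{A deterministic bound for AdaFilter-AdaBon}
The first step makes no assumption on the distribution of the $p$-values.

\begin{lemma}[False discovery bound]\label{lem:bound}
For every $m$ and $k$ and every realisation of the data,
\[
  V(\that)\leq k\alpha+\frac{2D}{1-\theta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}.

\subsection{Asymptotic results for AdaFilter-AdaBon}
The second step uses only the following assumption.

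\begin{assumption}\label{assump:null}
For each $t\in(0,1]$, almost surely $V(t)/m\to\bar V(t)$ and $U(t)/m\to\bar U(t)$ as $m\to\infty$. The function $\bar V$ is continuous, and $\bar V(t)\leq t\,\bar U(t)$ on $(0,1]$.
\end{assumption}

Hypotheses (T1) and (T3) imply Assumption~\ref{assump:null}, with $\bar V=\pi_0\tilde S_0$ and $\bar U=\pi_0\tilde F_0$. Hypothesis (T4) implies the condition on $k$ below. Hypotheses (T2) and (T5) are not needed.

\begin{theorem}[AdaFilter-AdaBon $k$-FWER control]\label{thm:main}
Suppose that Assumption~\ref{assump:null} holds and that $k=k(m)$ satisfies $\liminf_{m\to\infty}k/m>0$.
\begin{itemize}
  \item[(a)] The rejection set $\Rej$ of AdaFilter-AdaBon satisfies
  \begin{equation}\label{eq:main}
    \limsup_{m\to\infty}\frac{|\Rej\cap\Hn|}{k}\leq\alpha\ \text{ almost surely},
    \qquad
    \lim_{m\to\infty}\kFWER(\Rej)=0.
  \end{equation}
  In particular, $\limsup_{m\to\infty}\kFWER(\Rej)\leq\alpha$.
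  \item[(b)] The same conclusions hold for $\Rej^+\equiv\{i:S_i\leq\that\}$, provided that
  \begin{equation}\label{eq:ties}
    \frac1m\sum_{i\in\Hn}I\{S_i=\that=1\}\to0\quad\text{almost surely}.
  \end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:theorem}.

Both the definition of the procedure and the proof in \citet{Tran2025} use the strict inequality $S_i<\that$, so part (a) contains the whole result established there. The statement of Theorem 3.3, however, is printed with $S_i\leq\that$, and part (b) covers that reading. Condition \eqref{eq:ties} is automatic if the $p$-values have continuous distributions, or if almost surely $\that<1$ for all large $m$. It cannot be dropped: Appendix~\ref{app:example} gives valid $p$-values that satisfy (T1)--(T5) and have $\kFWER(\Rej^+)\to1$.

\section{Discussion}\label{sec:discussion}

The original proof first bounds the limit of the null proportion estimator, using the limiting distributions of both the true and the false PC nulls. It then proves uniform convergence of a ratio of empirical counts, and combines the two results on intervals $[\delta,1]$. Because $\delta$ must be positive, a further argument based on (T5) keeps $\that$ away from zero. Fatou's lemma and Markov's inequality complete that proof.

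Our proof never divides by an empirical count, so small thresholds need no separate analysis. It discards the false PC nulls in its first inequality, takes no limit of the estimator, and takes no expectations. Its only probabilistic input is the assumed convergence of $V$ and $U$ at grid points.

Since Lemma~\ref{lem:bound} holds for every $m$, any tail bound for $D$ gives a finite-sample guarantee. The following example needs no convergence assumption and plays no part in the proof of Theorem~\ref{thm:main}.

\begin{corollary}[Finite-sample $k$-FWER bound]\label{cor:finite}
Suppose that $\Hn$ is non-random and can be split into $b$ classes, within each of which the vectors $(P_{i1},\dots,P_{in})$ are mutually independent. Then
\[
  \kFWER(\Rej)\leq\frac{16\sqrt{bm}}{(1-\alpha)(1-\theta)\,k}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:corollary}. The corollary applies when the features form independent blocks of size at most $b$. For fixed $b$, it extends asymptotic control to all $k$ with $k/\sqrt m\to\infty$. It is uninformative for the small values of $k$ in the simulations of \citet{Tran2025}, and explaining the control observed there would require a finer argument.

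\appendix

\section{Results and proofs relating to Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{app:lemma}
Keeping only the true PC nulls in $N(t)$, and using $V(\theta t)\leq\theta t\,U(\theta t)+D\leq\theta t\,U(t)+D$, we get
\[
  N(t)\geq U(t)-V(\theta t)\geq(1-\theta t)\,U(t)-D.
\]
Hence every $t\in\mathcal{T}$ satisfies
\[
  V(t)\leq tU(t)+D\leq\frac{t\{N(t)+D\}}{1-\theta t}+D\leq k\alpha+\frac{2D}{1-\theta}.
\]
Since $V$ is left-continuous, the bound also holds at $\that=\sup\mathcal{T}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
Put $\bar V(0)=\bar U(0)=0$. Since $0\leq\bar V(t)\leq t\,\bar U(t)\leq t$, the function $\bar V$ is continuous, and hence uniformly continuous, on $[0,1]$. On the grid $t_\ell=\ell/L$, $0\leq\ell\leq L$, its largest increment $\delta_L\equiv\max_{1\leq\ell\leq L}\{\bar V(t_\ell)-\bar V(t_{\ell-1})\}$ therefore tends to zero as $L\to\infty$.

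(a) For $t\in[t_{\ell-1},t_\ell]$, monotonicity gives $V(t)-tU(t)\leq V(t_\ell)-t_{\ell-1}U(t_{\ell-1})$. By Assumption~\ref{assump:null}, almost surely for every $L$,
\[
  \limsup_{m\to\infty}\frac Dm
  \leq\max_{1\leq\ell\leq L}\bigl\{\bar V(t_\ell)-t_{\ell-1}\bar U(t_{\ell-1})\bigr\}
  \leq\delta_L.
\]
Thus $D/m\to0$, and so $D/k\to0$, almost surely. Lemma~\ref{lem:bound} now gives the first claim in \eqref{eq:main}. As $\alpha<1$, it also gives
\begin{equation}\label{eq:tail}
  \kFWER(\Rej)\leq\Pr\left(\frac Dk\geq\frac{(1-\alpha)(1-\theta)}{2}\right),
\end{equation}
and the right-hand side tends to zero.

(b) If $\that<1$, then $\that$ lies in some $[t_{\ell-1},t_\ell)$, so the number of $i\in\Hn$ with $S_i=\that$ is at most $\max_\ell\{V(t_\ell)-V(t_{\ell-1})\}$. Divided by $m$, this maximum tends almost surely to $\delta_L$, which is arbitrarily small. Ties at $\that=1$ are covered by \eqref{eq:ties}. Hence $|\Rej^+\cap\Hn|=|\Rej\cap\Hn|+o(m)$ almost surely, and the first claim carries over. Almost surely, then, $|\Rej^+\cap\Hn|<k$ for all large $m$, which implies the second. \qed

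\subsection{An example concerning condition \eqref{eq:ties}}\label{app:example}
Take $n=u=2$ and $\alpha\in(0,1)$. Let $k=\omega m$ with $0<\omega<1/2$, rounded up if necessary, and choose $0<p<(1-\theta)\omega\alpha/2$. Let $H_{i1}$ and $H_{i2}$ be both true for even $i$ and both false for odd $i$. Let all the $P_{ij}$ be independent, each uniform on $(0,1)$ with probability $p$ and equal to $1$ otherwise. These $p$-values are valid. By the strong law of large numbers, (T1)--(T3) hold with $\pi_0=1/2$ and
\[
  \tilde S_0(t)=\tilde S_1(t)=p^2t^2,
  \qquad
  \tilde F_0(t)=\tilde F_1(t)=2pt-p^2t^2\geq pt.
\]
Moreover, $N(1)/m\to2p-p^2-p^2\theta^2<(1-\theta)\omega\alpha$ almost surely. So (T5) holds with $t=1$, and almost surely $\that=1$ for all large $m$. Since every $S_i\leq1$, the set $\Rej^+$ then contains all $\lfloor m/2\rfloor$ true PC nulls, a number that eventually exceeds $k$. Thus $\kFWER(\Rej^+)\to1$.

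\section{Additional error control proofs}

\subsection{Proof of Corollary~\ref{cor:finite}}\label{app:corollary}
By \eqref{eq:cv}, $\mathbb{E}V(t)\leq t\,\mathbb{E}U(t)$ for all $t\in[0,1]$, so
\[
  D\leq\sup_t|V(t)-\mathbb{E}V(t)|+\sup_t|U(t)-\mathbb{E}U(t)|.
\]
Let $X_1,\dots,X_r$ be independent real random variables, and let $\varepsilon_1,\dots,\varepsilon_r$ be independent fair signs, independent of the $X_i$. Then
\[
  \mathbb{E}\sup_t\left|\sum_{i=1}^r\bigl(I\{X_i<t\}-\Pr(X_i<t)\bigr)\right|
  \leq2\,\mathbb{E}\sup_t\left|\sum_{i=1}^r\varepsilon_iI\{X_i<t\}\right|
  \leq4\sqrt r.
\]
The first step is the symmetrisation inequality \citep[Section 2.3]{vdVW1996}. For the second, condition on the $X_i$ and sort them. The sums become partial sums of a simple random walk of length $r$, whose expected maximum modulus is at most $2\sqrt r$ by Doob's $L^2$ inequality.

Apply this bound to the $S_i$ and to the $F_i$ in each class. If the class sizes are $r_1,\dots,r_b$, we obtain $\mathbb{E}D\leq8\sum_{g=1}^b\sqrt{r_g}\leq8\sqrt{bm}$. Inequality \eqref{eq:tail} uses only Lemma~\ref{lem:bound}, and applying Markov's inequality to its right-hand side completes the proof. \qed

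\end{document}
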